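# Optimal Convergence Rates of Spiked Eigenvalue Estimates: Arbitrary Multiplicities, Dimensions and Bulks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the largest population eigenvalue $\alpha$ can be estimated when it has multiplicity $q$, the eigenvectors are unknown, and the other eigenvalues are given. The optimal rate is $(\omega-\alpha)/q$, where $\omega$ is the critical point that defines the right edge of the Marčenko–Pastur law of the population. This holds for every sample size, dimension and bulk, with no separation condition and no logarithmic loss. The lower bound is proved for Gaussian data and extends to interior eigenvalues. The upper bound needs four moments.

## 1 Introduction

The large eigenvalues of a population covariance matrix measure the strength of factors and signals, and the spiked model [12] is the standard setting for estimating them. Jing, Li, Xie, Zhang and Zhou [11] recently studied the estimates of Mestre [17] and of Bai and Ding [1] when the dimension $M$ and the sample size $N$ satisfy $\log M\asymp\log N$. For a repeated spike, they average the Bai–Ding estimates over the corresponding cluster of sample eigenvalues. They obtain the rate $N^{-1/2+\epsilon}$ when the multiplicity is bounded and the cluster is separated from the bulk.

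This averaging raises a question: how much accuracy does multiplicity provide, and how much of it remains when the cluster merges with the bulk? To be specific, let $T$ be a deterministic real $M\times M$ matrix, and suppose that we observe
$$Y=(\mathbf y_1,\dots,\mathbf y_N)=TX,\qquad X=(\mathbf x_1,\dots,\mathbf x_N).$$
Put $\Sigma=TT^\top$. The sample eigenvalues are those of $YY^\top/N$. We use the following assumptions.

**Assumption (A1).** The entries of $X$ are real and independent, with mean $0$, variance $1$ and fourth moments at most $\nu$, where $\nu\ge3$.

**Assumption (A2).** The eigenvalues of $\Sigma$ are positive and are labelled
$$(\sigma_1,\dots,\sigma_M)=(\underbrace{\alpha,\dots,\alpha}_{q},\beta_1,\dots,\beta_{M-q}).$$
At most $N/2$ of the $\beta_i$ exceed $\alpha$.

**Assumption (A3).** None of the $\beta_i$ exceeds $\alpha$.

These assumptions place no growth condition on $(M,N,q)$ and no regularity condition on the bulk $\beta=(\beta_i)$. The answer is expressed through
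$$s(\zeta)=\frac1N\sum_{j=1}^M\frac{\sigma_j^2}{|\zeta-\sigma_j|^2},\qquad d=\operatorname{dist}\big(\alpha,\{\zeta\in\mathbb C:s(\zeta)<1\}\big).\tag{1.1}$$
The sum includes the spike itself, so $d\ge\alpha\sqrt{q/N}$. Under (A3) we have $|\zeta-\sigma_j|\le|\zeta-\alpha|+\alpha-\sigma_j$, and therefore
$$d=\omega-\alpha,\qquad\text{where }\omega>\alpha\text{ solves }\sum_{j=1}^M\frac{\sigma_j^2}{(\omega-\sigma_j)^2}=N.\tag{1.2}$$
The number $\omega$ is familiar from the study of the largest sample eigenvalue [9]. It equals $-1/x_1$, where $x_1$ is the critical point in [11, Section 3.2]. The set $\{s<1\}$ is the covariance analogue of Biane's subordination domain [5].

Our contribution has three parts.

**Information bounds.** Likelihood expansions are available for a fixed number of subcritical spikes over a white bulk [13, 19], and for one supercritical spike in the related $F$-ratio model [8]. Johnstone and Onatski [13] note that a growing number of spikes may require new techniques. Ke [14] finds the detection boundary for many weak spikes. These results are asymptotic, with $M$ proportional to $N$. We show, for Gaussian data and under (A2) alone, that the sample eigenvalues carry Fisher information at most $Cq^2/d^2$ about $\alpha$. It follows that no estimate based on $Y$ improves on the rate $d/q$.

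**Optimal estimates.** Besides [1, 11, 17], rates are known for a slowly growing number of separated spikes [10] and for separated clusters of size proportional to $N$ [21]. Near the phase transition [2, 6], Bykhovskaya, Gorin and Sodin [7] construct confidence intervals for finitely many distinct spikes over a white bulk. We attain $d/q$ under (A1)–(A3) with one estimate, valid for all values of $\alpha$. When the bulk is unknown, we lose only $\sqrt{\log N}$ in a range that includes critical spikes of growing multiplicity. We use the cycle statistics of Li, Nguyen and Woodruff [16] and Kong and Valiant [15]. The error bound in [15] contains a factor $k^{3k}$ for cycles of length $k$. Our main tool is a variance bound that remains effective for lengths up to $\alpha/d$, which can be as large as $\sqrt N$.

**Rates across the phase transition.** Péché [20] studied the largest eigenvalue under perturbations of growing rank in the Gaussian unitary ensemble. We describe the corresponding estimation problem for covariance matrices. For a white bulk and $M\asymp N$, the rate is $q^{-1}$ below the threshold and $(Nq)^{-1/2}$ above it. In a window of width $(q/N)^{1/3}$ around the threshold it is $q^{-2/3}N^{-1/3}$.

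Section 2 proves the information bounds. Section 3 states the results on estimation, and Sections 4 and 5 prove them. Section 6 treats the white bulk at every aspect ratio. None of the proofs uses a local law.

Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and depend at most on $\nu$. For Gaussian data they are absolute.

## 2 Information bounds

### 2.1 Information bounds for sample eigenvalues

In this section $X$ is standard Gaussian. Let $\mathcal I(\alpha)$ be the Fisher information about $\alpha$ in the sample eigenvalues, with $q$ and $\beta$ fixed. Their score is the conditional expectation of the full score, so
$$\mathcal I(\alpha)=\sup_G\frac{(\partial_\alpha\mathbb EG)^2}{\operatorname{Var}G},\tag{2.1}$$
where $G$ ranges over bounded functions of the sample eigenvalues with positive variance.

**Theorem 2.1.** *Suppose that $X$ is Gaussian and (A2) holds. Then $\mathcal I(\alpha)\le Cq^2/d^2$.*

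**Remark 2.2.** With known eigenvectors, the information would be $Nq/(2\alpha^2)$. This corresponds to the smallest possible value $d=\alpha\sqrt{q/N}$. The excess of $d$ over this value measures the cost of not knowing the eigenvectors.

**Theorem 2.3.** *Suppose that $X$ is Gaussian and (A2) holds. There is an absolute constant $c_0\in(0,1/4]$ with the following property. Put $\alpha'=\alpha+2c_0d/q$. For every estimate $\hat\alpha=\hat\alpha(Y,q,\beta)$, there are $a\in\{\alpha,\alpha'\}$ and a population with spectrum $(a,\dots,a,\beta)$ under which*
$$\mathbb P\big(|\hat\alpha-a|\ge c_0d/q\big)\ge1/3.$$

### 2.2 Proof of Theorems 2.1 and 2.3

Fix a bounded function $G$ of the sample eigenvalues. The function $F(\Sigma)=\mathbb E_\Sigma G$ is smooth and orthogonally invariant. Take $\Sigma=\operatorname{diag}(\sigma_j)$ and $Y=\Sigma^{1/2}X$, and put $f_j=\partial F/\partial\sigma_j$. By symmetry, $\partial_\alpha\mathbb EG=qf_1$. Theorem 2.1 is therefore equivalent to
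$$f_1^2\le Cd^{-2}\operatorname{Var}G.\tag{2.2}$$

In Steps 1 and 2 we allow arbitrary distinct positive $\sigma_j$, with $\sigma_1=\alpha$. For $S\subset\{1,\dots,M\}$ write $\sigma^S=\prod_{j\in S}\sigma_j$, and similarly for other vectors. Define
$$f[S]=\sum_{j\in S}\frac{f_j}{\prod_{k\in S\setminus\{j\}}(\sigma_j-\sigma_k)},\qquad N^{(m)}=N(N+2)\cdots(N+2m-2).$$
Thus $f[S]$ is a divided difference.

**Step 1. A variance inequality.** We show that
$$\operatorname{Var}G\ge2\sum_{S\ne\emptyset}\frac{(|S|-1)!}{N^{(|S|)}}\big(\sigma^Sf[S]\big)^2.\tag{2.3}$$
This is an inequality of Bhattacharyya type [4]. It uses those higher derivatives of $F$ that invariance determines from its gradient.

Let $S=\{j_1,\dots,j_m\}$ and $j_{m+1}=j_1$. Give the columns of $X$ the covariance
$$I+\sum_{i=1}^mt_i\big(e_{j_i}e_{j_{i+1}}^\top+e_{j_{i+1}}e_{j_i}^\top\big).$$
Modulo $t_1^2,\dots,t_m^2$, the $S$-block of the resulting population covariance has characteristic polynomial
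$$\prod_{j\in S}(x-\sigma_j)-2\sigma^St_1\cdots t_m.$$
This includes the cases $m=1,2$. Expanding its simple roots gives
$$\partial_{t_1}\cdots\partial_{t_m}F\big|_{t=0}=2\sigma^Sf[S].$$

Let $\varphi$ be the standard Gaussian density of $X$, and let $\xi_j\in\mathbb R^N$ be the rows of $X$. For a polynomial $P$ of even degree put $H_P=P(\partial)\varphi/\varphi$. By the heat equation, the last derivative equals $\mathbb E[GH_P]$ with $P=\prod_i\langle\xi_{j_i},\xi_{j_{i+1}}\rangle$.

Attach two half-edges to each $j\in S$. A pairing $\mathfrak p$ of these $2m$ half-edges defines a multigraph on $S$, and a polynomial $P_{\mathfrak p}=\prod_{\text{edges }jk}\langle\xi_j,\xi_k\rangle$. Exactly $2^{m-1}(m-1)!$ pairings give a single cycle. Let $H_S$ be the average of $H_{P_{\mathfrak p}}$ over these pairings, so that $\mathbb E[GH_S]=2\sigma^Sf[S]$.

By orthogonality of Hermite polynomials, the $H_S$ are centered and mutually orthogonal. For two pairings on the same $S$,
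$$\mathbb E\big[H_{P_{\mathfrak p}}H_{P_{\mathfrak p'}}\big]=\sum_\tau N^{\#(\mathfrak p\cup\tau\mathfrak p')}.$$
Here $\tau$ runs over the $2^m$ ways of exchanging half-edges at the vertices, and $\#$ counts connected components. For fixed $\mathfrak p$, Wick's formula shows that the sum of $N^{\#(\mathfrak p\cup\mathfrak p')}$ over all pairings $\mathfrak p'$ is $\mathbb E|\xi_1|^{2m}=N^{(m)}$. Hence
$$\mathbb EH_S^2\le\frac{2N^{(m)}}{(m-1)!},$$
and Bessel's inequality gives (2.3).

**Step 2. Interpolation at random nodes.** For a probability vector $p=(p_1,\dots,p_M)$ define
$$u_k=\alpha-\sigma_k,\qquad\pi_k=\frac{Np_k^2}{\sigma_k^2},\qquad\tilde p_k=p_k+\frac1N,\qquad p_*=\max_k\tilde p_k,$$
$$A=\sum\pi_k,\qquad B=\sum\pi_ku_k,\qquad\rho=\sum\pi_ku_k^2,\qquad D=\sum\pi_ku_k^2\tilde p_k.$$
We claim that if $\delta=1-\rho>0$, then
$$2f_1^2\le\left\{\frac A\delta+\frac{B^2}{\delta^2}+\frac{4N}{\alpha^2\delta}\left(p_1^2+\frac{p_*D}\delta+\frac{D^2}{\delta^2}\right)\right\}\operatorname{Var}G.\tag{2.4}$$

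For distinct $k_1,\dots,k_r\ne1$, Newton's interpolation formula reads
$$f_1=\sum_{m=1}^ru_{k_1}\cdots u_{k_{m-1}}f[\{k_1,\dots,k_m\}]+u_{k_1}\cdots u_{k_r}f[\{k_1,\dots,k_r,1\}].$$
We generate the list at random, starting from the empty list. Put $\kappa_m=(1+2m/N)^{-1/2}$. When the list has $m$ entries, stop with probability $1-\kappa_m$. Otherwise draw $k$ from $p$. Stop if $k=1$ or if $k$ is already listed, and append $k$ if not.

The list begins with prescribed distinct $k_1,\dots,k_m\ne1$ with probability $(N^m/N^{(m)})^{1/2}p_{k_1}\cdots p_{k_m}$. Averaging Newton's formula gives $f_1=\sum_{S\neq\emptyset}c_Sf[S]$, where, for $1\notin S$ and $|S|=m$,
$$c_S=\Big(\frac{N^m}{N^{(m)}}\Big)^{1/2}(m-1)!\,p^S\sum_{k\in S}u^{S\setminus\{k\}}\qquad(m\ge1),$$
$$c_{S\cup\{1\}}=\Big(\frac{N^m}{N^{(m)}}\Big)^{1/2}m!\,p^Su^S\,\kappa_m\Big(\kappa_m^{-1}-1+p_1+\sum_{k\in S}p_k\Big)\qquad(m\ge0).$$
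By (2.3) and the Cauchy–Schwarz inequality,
$$2f_1^2\le\operatorname{Var}G\cdot\sum_{S\neq\emptyset}\frac{c_S^2\,N^{(|S|)}}{(|S|-1)!\,(\sigma^S)^2}.$$

To bound this sum, pass from sets to ordered tuples and then allow arbitrary indices, which only adds nonnegative terms. The sets not containing $1$ contribute at most
$$\sum_{m\ge1}\frac1m\sum_{k_1,\dots,k_m}\prod_i\pi_{k_i}\Big(\sum_i\prod_{l\ne i}u_{k_l}\Big)^2=\sum_{m\ge1}\big\{A\rho^{m-1}+(m-1)B^2\rho^{m-2}\big\}=\frac A\delta+\frac{B^2}{\delta^2}.$$
Since $\kappa_m^{-1}-1\le m/N$, the sets containing $1$ contribute at most
$$\frac N{\alpha^2}\sum_{m\ge0}\sum_{k_1,\dots,k_m}\prod_i\pi_{k_i}u_{k_i}^2\Big(p_1+\sum_i\tilde p_{k_i}\Big)^2\le\frac{2N}{\alpha^2}\Big(\frac{p_1^2}\delta+\frac{p_*D}{\delta^2}+\frac{2D^2}{\delta^3}\Big).$$
This proves (2.4). For fixed $p$ both sides are continuous in $(\sigma_j)$, so (2.4) also holds when eigenvalues coincide.

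**Step 3. Choice of the weights.** By (1.1), $s\ge1$ on the closed disc of radius $d$ about $\alpha$.

*Case $d\le4\alpha$.* Put $y=d/2$, $s_0=s(\alpha+\mathrm iy)\ge1$ and
$$p_k=\frac{\sigma_k^2}{Ns_0(u_k^2+y^2)}.$$
Then $\pi_k=p_k/\{s_0(u_k^2+y^2)\}$, so
$$\delta=1-s_0^{-1}+y^2A.\tag{2.5}$$
In particular $A/\delta\le y^{-2}$.

For $h=\pm y$ put $x_k=(2hu_k+h^2)/(u_k^2+y^2)$. We have $1+x_k\ge1/3$ and $x_k^2\le5y^2/(u_k^2+y^2)$. Since $s(\alpha+h+\mathrm iy)\ge1$,
$$\frac1{s_0}\le\sum_k\frac{p_k}{1+x_k}\le\sum_kp_k(1-x_k+3x_k^2)\le1-2s_0hB+14s_0y^2A.$$
Together with (2.5), this gives $|B|/\delta\le7/y$.

For the last term of (2.4), put $\varepsilon=\alpha^2/(Ny^2)\le4$. We first check that
$$\delta\gtrsim\varepsilon+y^2/\alpha^2.\tag{2.6}$$
This is clear if $s_0\ge2$, since then $\delta\ge1/2$. If $s_0\le2$, then $\delta\ge y^2\pi_1=\varepsilon/s_0^2\ge\varepsilon/4$. Moreover, by (A2), the indices with $\sigma_k>10\alpha$ have total $p$-mass at most $\frac12(10/9)^2<2/3$. The other indices satisfy $u_k^2+y^2\le85\alpha^2$. Thus $A\gtrsim\alpha^{-2}$, which proves (2.6).

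It follows that $1/N=\varepsilon y^2/\alpha^2\lesssim\varepsilon\delta$. From $\sigma_k^2\le2u_k^2+2\alpha^2$ we get
$$\tilde p_k\le\frac3N+\frac{2\alpha^2}{N(u_k^2+y^2)}.$$
Hence $p_1\le p_*\lesssim\varepsilon$ and $D\le3/N+2\varepsilon y^2A\lesssim\varepsilon\delta$. The last term in the braces of (2.4) is therefore at most $CN\varepsilon^2/(\alpha^2\delta)\lesssim y^{-2}$. This proves (2.2).

*Case $d>4\alpha$.* Now $s(-d/2)\ge1$, and the eigenvalues larger than $\alpha$ contribute at most $1/2$ to $s(-d/2)$. Hence
$$r^2:=\frac1N\sum_{\sigma_k\le\alpha}\sigma_k^2\ge\frac{d^2}8\ge2\alpha^2.$$
Take $p_k=\mathbf 1(\sigma_k\le\alpha)\,\sigma_k^2/(Nr^2)$. Then
$$A=r^{-2},\quad\rho\le\frac{\alpha^2}{r^2}\le\frac12,\quad B^2\le A\rho,\quad p_*\le\frac2N,\quad p_1+D\le\frac{3\alpha^2}{Nr^2}.$$
The expression in braces in (2.4) is at most $Cr^{-2}$, which again gives (2.2). Theorem 2.1 is proved.

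**Step 4. Proof of Theorem 2.3.** Let $d_a$ be the value of $d$ when $\alpha$ is replaced by $a$. We first show that
$$d_a\ge d/2\qquad\text{for }\alpha\le a\le\alpha+d/2.\tag{2.7}$$
By the Cauchy–Schwarz inequality,
$$\frac1{s(\zeta)}=\min_p\sum_k\pi_k|\zeta-\sigma_k|^2.$$
On the circle $|\zeta-\alpha|=d$, the sum is convex in $p$ and affine in $\operatorname{Re}\zeta$. The minimax theorem gives one vector $p$ for which it is at most $1$ on the whole circle. By convexity in $\zeta$,
$$\sum_{k>q}\pi_k|\zeta-\sigma_k|^2\le1-d^2\sum_{k\le q}\pi_k\qquad\text{for }|\zeta-\alpha|\le d.$$
Replacing $\alpha$ by $a$ does not increase $\pi_1,\dots,\pi_q$. The same $p$ therefore shows that the new function $s$ is at least $1$ for $|\zeta-a|\le d/2$. This is (2.7).

Assumption (A2) persists when $\alpha$ increases. By (2.1), (2.7) and Theorem 2.1, the laws of the sample eigenvalues under $\alpha$ and $\alpha'$ are at total variation distance at most
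$$\frac12\int_\alpha^{\alpha'}\sqrt{\mathcal I(a)}\,\mathrm da\le Cc_0\le\frac13,$$
provided $c_0$ is small.

Now give the population eigenvectors the Haar distribution. The law of $Y$ is then invariant under left and right rotations, so its conditional law given the sample eigenvalues does not depend on $a$. The same total variation bound thus holds for $Y$. Consequently the two error probabilities in the theorem, averaged over the eigenvectors, sum to at least $2/3$. ∎

## 3 Optimal estimates

### 3.1 Notation and basic tools

From now on (A1)–(A3) hold. For a candidate value $a>0$ with $a\ge\beta_i$ for all $i$, put $\Sigma_a=\operatorname{diag}(a,\dots,a,\beta)$. Define $\omega_a$ and $d_a=\omega_a-a$ by (1.2), and set
$$r_a=\Big(\frac{\operatorname{tr}\Sigma_a^2}N\Big)^{1/2},\qquad K_a=\max\Big(1,\frac a{d_a}\Big),\qquad n_a=\max\{n\in\mathbb N:2^n-1\le K_a\}.$$
We omit the subscript when $a=\alpha$. For an interval $I$ of nonnegative integers, write
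$$[I]=\{k\in\mathbb N:2^i\le k<2^{i+1}\text{ for some }i\in I\},\qquad[i]=[\{i\}].$$
Note that $1/2\le\sum_{k\in[i]}1/k\le1$. If $I\subset[0,n_a)$, then every $k\in[I]$ satisfies $k\le K_a$.

**Lemma 3.1.**

1. *The quantities $\omega_a$, $a/d_a$ and $n_a$ are nondecreasing in $a$.*
2. *We have $a/\sqrt N\le d_a\le r_a\le\omega_a$, $K_a\le\sqrt N$ and $2^{n_a}\asymp\omega_a/d_a$.*
3. *If $1\le k\le K_a$, then $(a/\omega_a)^{k-1}\ge e^{-1}$. If also $a\ge\alpha$ and $v=(a-\alpha)/\omega_a$, then*
$$(a^k-\alpha^k)/\omega_a^k\ge c\min(1,kv).$$

*Proof.* The root in (1.2) increases with each $\sigma_j$ and is homogeneous of degree one. So $\omega_a$ is nondecreasing and $\omega_a/a$ is nonincreasing, which gives the first part. The second follows from $d_a\le\omega_a-\sigma_j\le\omega_a$ and the definitions. The third is immediate for $k=1$. For $k\ge2$ we have $k\le a/d_a$, so $(a/\omega_a)^k\ge e^{-1}$, while $(\alpha/a)^k\le e^{-kv}$. ∎

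With $(N)_k=N(N-1)\cdots(N-k+1)$, the cycle statistics [15, 16] are
$$U_k=\frac1{(N)_k}\sum_{\mu_1,\dots,\mu_k\text{ distinct}}(\mathbf y_{\mu_1}^\top\mathbf y_{\mu_2})(\mathbf y_{\mu_2}^\top\mathbf y_{\mu_3})\cdots(\mathbf y_{\mu_k}^\top\mathbf y_{\mu_1}).$$
They satisfy $\mathbb EU_k=\operatorname{tr}\Sigma^k$.

### 3.2 Main results

**Theorem 3.2 (Variance of long cycles).** *Suppose that (A1)–(A3) hold. Let $a\ge\alpha$, let $1\le k_1\le k_2\le K_a$ be integers, and let $w_k\in[-1,1]$. Then*
$$\operatorname{Var}\Big(\sum_{k=k_1}^{k_2}\frac{w_kU_k}{k\,\omega_a^k}\Big)\le C\log\frac{2k_2}{k_1}.$$

A dyadic block of cycles of length about $K$ thus has noise of order at most one, while the derivative of its mean in $\alpha$ is of order $q/d$. This is the source of the next result.

**Theorem 3.3 (Optimal rate).** *Suppose that (A1)–(A3) hold.*

1. *For Gaussian data, $\mathcal I(\alpha)\asymp q^2/(\omega-\alpha)^2$.*
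2. *For every $\epsilon\in(0,1)$ there is an estimate $\hat\alpha=\hat\alpha(Y,q,\beta,\nu,\epsilon)$ such that, for all admissible $\alpha$, $T$ and laws of $X$,*
$$\mathbb P\Big(|\hat\alpha-\alpha|>C_{\epsilon,\nu}\frac{\omega-\alpha}q\Big)\le\epsilon.$$

**Theorem 3.4 (Unknown bulk).** *Let $M\ge3$, $0<\tau\le1$ and $1\le L\le cq$. There is an estimate $\check\alpha=\check\alpha(Y,q,\nu,\tau,L)$ with the following property. If (A1)–(A3) hold, $\beta_i\le e^{-\tau}\alpha$ for all $i$, and $d\le\tau\alpha/(4\log M)$, then*
$$\mathbb P\Big(|\check\alpha-\alpha|>CL\frac{\omega-\alpha}q\Big)\le\frac{C\log(2N)}{L^2}.$$

**Remark 3.5.** Theorems 2.3 and 3.3 match, because $d_{\alpha'}\asymp d$. The lower estimate is (2.7). For the upper one, use $d_{\alpha'}\le d\alpha'/\alpha$ when $d\le\alpha$, and $d_{\alpha'}\le r_{\alpha'}\le r+d\le3d$ otherwise.

**Remark 3.6.** We prove attainability only for the largest eigenvalue, although the bounds of Section 2 also cover interior ones. We do not claim sharp constants, nor that the estimates can be computed in polynomial time.

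## 4 Proof of Theorem 3.2

By scaling we may assume $\omega_a=1$. Denote the sum in the theorem by $R$.

### 4.1 Reduction to a diagonal population

Put $\Gamma=T^\top T$ and $V_\mu=\mathbf x_\mu\mathbf x_\mu^\top-I$. The summand of $U_k$ equals $\operatorname{tr}\prod_{i=1}^k\{(I+V_{\mu_i})\Gamma\}$. Expand this product. An $m$-subset of a $k$-cycle with one marked element is specified by the marked position and by positive gaps $g=(g_1,\dots,g_m)$ with sum $|g|=k$. Therefore $R-\mathbb ER=\sum_{m=1}^{k_2}R_m$, where
$$R_m=\frac1{m(N)_m}\sum_{\mu_1,\dots,\mu_m\text{ distinct}}\ \sum_{k_1\le|g|\le k_2}w_{|g|}\operatorname{tr}\big(V_{\mu_1}\Gamma^{g_1}\cdots V_{\mu_m}\Gamma^{g_m}\big).$$
This is Hoeffding's decomposition. Terms with different sets $\{\mu_1,\dots,\mu_m\}$ are orthogonal.

The second moment of a multilinear form in independent centered vectors is monotone in their covariance operators. For symmetric $H$, (A1) gives
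$$\operatorname{Var}\operatorname{tr}(V_\mu H)\le2\operatorname{tr}H^2+(\nu-3)\sum_iH_{ii}^2.$$
For an upper bound we may therefore compute as if every $V_\mu$ had covariance
$$\mathbb E[V_{ij}V_{kl}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+(\nu-3)\mathbf 1(i=j=k=l).\tag{4.1}$$

Expand $\mathbb ER_m^2$ using (4.1). Each term is $w_{|g|}w_{|g'|}$ times a nonnegative coefficient times a graph sum, in the sense of [18]. The vertices of the graph are the free summation indices and have degree two or four. Its edges carry powers of $\Gamma$.

Follow an Euler circuit in a connected component. The sum for this component becomes
$$\mathbb E\operatorname{tr}\big(\Gamma^{h_1}D_1\cdots\Gamma^{h_l}D_l\big).$$
Here $D_i=I$ at a vertex of degree two. Each vertex of degree four has its own diagonal matrix of independent random signs, which is used at both visits and forces the two indices to agree. By Hölder's inequality for Schatten norms, the absolute value is at most $\operatorname{tr}\Gamma^{h_1+\dots+h_l}$. This is exactly the value of the component when $\Gamma$ is diagonal.

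It thus suffices to bound the expansion with $w_k=1$ and $\Gamma=\Sigma_\alpha$. All its terms are then nondecreasing in $\alpha$, so we may also take $\alpha=a$.

### 4.2 Repeated indices as random weights

For $J=(j_1,\dots,j_m)$ put
$$b(J)=\sum_{k_1\le|g|\le k_2}\ \prod_{i=1}^m\sigma_{j_i}^{g_i},$$
which is symmetric in the entries of $J$. Regard $J$ as a closed walk with $m$ labelled edges. Let $m_j$ be its number of visits to $j$, and let $\ell(J)$ be its number of loops. With $\theta=(\nu-1)/2\ge1$, formula (4.1) gives
$$\mathbb ER_m^2\le\frac1{m^2(N)_m}\sum_Jb(J)^2\,\theta^{\ell(J)}e(J).$$
Here $e(J)$ counts the ways to order and orient the edges so that they form a closed walk, each loop having two orientations.

Such a walk pairs the $2m_j$ half-edges at each visited vertex $j$. These pairings determine the walk up to its starting edge and direction. Hence, with products and sums over visited vertices,
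$$e(J)\le2m\prod_j(2m_j-1)!!,\qquad\ell(J)\le1+\sum_j(m_j-1).$$
The second bound holds because a walk visiting at least two vertices must leave each of them.

Let $\gamma_1,\dots,\gamma_M$ be independent gamma variables with mean $1$ and variance $3\theta$. For $l\ge1$,
$$\mathbb E\gamma_j^l=\prod_{i=1}^{l-1}(1+3\theta i)\ge\theta^{l-1}(2l-1)!!.$$
Also $(N)_m\ge N^m/2$, because $m\le K\le\sqrt N$. We conclude that
$$\operatorname{Var}R\le4\theta\,\mathbb EQ,\qquad Q=\sum_{m\ge1}\frac1{mN^m}\sum_Jb(J)^2\prod_{i=1}^m\gamma_{j_i}.\tag{4.2}$$

### 4.3 A renewal bound

Condition on $(\gamma_j)$, and let $\tilde\omega>\alpha$ solve the weighted version of (1.2):
$$\sum_j\gamma_jt_j^2=N,\qquad t_j=\frac{\sigma_j}{\tilde\omega-\sigma_j}=\sum_{g\ge1}\Big(\frac{\sigma_j}{\tilde\omega}\Big)^g.$$
Under an auxiliary probability $\mathbf P$, let $(j_i,g_i)$ be independent pairs with
$$\mathbf P(j_i=j)=\frac{\gamma_jt_j^2}N,\qquad\mathbf P(g_i=g\mid j_i=j)=\frac{(\sigma_j/\tilde\omega)^g}{t_j}.$$
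Then
$$b(J)\le(1\vee\tilde\omega)^K\prod_it_{j_i}\cdot\mathbf P(k_1\le|g|\le k_2\mid J).$$
Bounding the square of a probability by the probability itself gives
$$Q\le(1\vee\tilde\omega)^{2K}\sum_{m\ge1}\frac1m\mathbf P(k_1\le g_1+\dots+g_m\le k_2).$$

For $x\ge0$ we have $\mathbf 1(k_1\le x\le k_2)\le5(e^{-x/(2k_2)}-e^{-x/k_1})$. With $\chi(z)=\mathbf Ee^{-zg_1}$, the last sum is therefore at most
$$5\log\frac{1-\chi(1/k_1)}{1-\chi(1/(2k_2))}\le5\log\frac{2k_2}{k_1},$$
since $1-\chi$ is concave and vanishes at zero. Write $\tilde\omega=\alpha+t_*d$. As $Kd\le\omega=1$, we obtain
$$Q\le5e^{2t_*}\log(2k_2/k_1).\tag{4.3}$$

It remains to bound $\mathbb Ee^{2t_*}$. Put $s_j(t)=\sigma_j^2/\{N(\alpha+td-\sigma_j)^2\}$, so that $\sum_js_j(1)=1$. For $t>2$ define $\lambda$ by $3\theta\lambda=Nd^2(t^2-4)/\alpha^2$. Since $\sigma_j\le\alpha$,
$$\frac1{s_j(t)}-3\theta\lambda\ge\frac1{s_j(2)}.$$
For $0\le z<1/(3\theta)$ we have $\log\mathbb Ee^{z\gamma_j}\le z/(1-3\theta z)$. Hence $\mathbb Ee^{\lambda s_j(t)\gamma_j}\le e^{\lambda s_j(2)}$. Moreover,
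$$1-\sum_js_j(2)\ge s_1(1)-s_1(2)=\frac{3\alpha^2}{4Nd^2}.$$
Markov's inequality now yields
$$\mathbb P(t_*>t)=\mathbb P\Big(\sum_j\gamma_js_j(t)>1\Big)\le\exp\Big(-\frac{t^2-4}{4\theta}\Big).$$
Thus $\mathbb Ee^{2t_*}\le C$. Together with (4.2) and (4.3), this proves the theorem. ∎

## 5 Proofs of Theorem 3.3 and Theorem 3.4

Both proofs use a uniform version of Theorem 3.2. Define
$$Z_I(\zeta)=\sum_{k\in[I]}\frac{U_k-\operatorname{tr}\Sigma^k}{k\zeta^k}.$$

**Lemma 5.1.** *Let $a\ge\alpha$ and let $I\subset[0,n_a)$ be an integer interval. Suppose that $\zeta_0>0$ satisfies $(\omega_a/\zeta_0)^k\le e^3$ for all $k\in[I]$. Then*
$$\mathbb E\sup_{\zeta\ge\zeta_0}Z_I(\zeta)^2\le C|I|^{3/2}.$$

*Proof.* Put $z(x)=Z_I(\zeta_0e^x)$ for $x\ge0$. Theorem 3.2 gives $\|z(x)\|_{L^2}\le C|I|^{1/2}$. Applied to each block separately, it also gives
$$\|z'(x)\|_{L^2}\le C\sum_{i\in I}2^ie^{-2^ix}.$$
Since $z(\infty)=0$, we have $\sup z^2\le2\int_0^\infty|zz'|\,\mathrm dx$. Take expectations and apply the Cauchy–Schwarz inequality. ∎

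### 5.1 Proof of Theorem 3.3

For the first assertion, take $G=\sum_{k\in[n-1]}U_k/(k\omega^k)$, with $n$ and $\omega$ held fixed. Theorem 3.2 and Lemma 3.1 give
$$\operatorname{Var}G\le C,\qquad\partial_\alpha\mathbb EG=q\sum_{k\in[n-1]}\frac{\alpha^{k-1}}{\omega^k}\gtrsim\frac{q2^n}\omega\asymp\frac qd.$$
The statistic $G$ is a polynomial in $Y^\top Y$. For Gaussian data, the law of this matrix is invariant under orthogonal conjugation. Averaging $G$ over conjugations gives a function of the sample eigenvalues with the same mean for every $\alpha$ and no larger variance. The Cramér–Rao inequality yields $\mathcal I(\alpha)\gtrsim q^2/d^2$, and Theorem 2.1 is the reverse bound.

For the second assertion we must avoid using the unknown $n$ and $\omega$. Let $L\ge1$ be large, depending only on $\epsilon$ and $\nu$.

**Step 1. A preliminary estimate.** Put
$$\tilde\alpha=\frac{U_1-\sum_i\beta_i}q,\qquad b=\Big(\frac1N\sum_i\beta_i^2\Big)^{1/2}.$$
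Since $\operatorname{Var}U_1\le\nu r^2$, with probability at least $1-\nu/L^2$ we have
$$|\tilde\alpha-\alpha|\le\frac{Lr}q\le\frac{L\alpha}{\sqrt{Nq}}+\frac{Lb}q.\tag{5.1}$$
If $N<4L^2$, then $r\le\omega\le(1+2L)d$, and we take $\hat\alpha=\tilde\alpha$.

Assume henceforth that $N\ge4L^2$, and put $\bar\alpha=2\tilde\alpha+2Lb/q$. On (5.1) we have $\alpha\le\bar\alpha\le3\alpha+4Lb/q$. Each of $\alpha$, $\alpha\sqrt{q/N}$ and $b$ is at most $\omega$. Every candidate $a\le\bar\alpha$ therefore satisfies
$$\omega_a\le a+r_a\le a\big(1+\sqrt{q/N}\big)+b\le15L\omega.\tag{5.2}$$

**Step 2. Definition of the estimate.** A dyadic interval is a set $\{j2^l,\dots,(j+1)2^l-1\}$ with integers $j,l\ge0$. When $2^l\le n_a$, let $I_l(a)$ be the last dyadic interval of length $2^l$ contained in $[0,n_a)$. Then
$$I_l(a)\subset[n_a-2^{l+1}+1,\ n_a).\tag{5.3}$$
Call a candidate $a$ *accepted* if $a\le\bar\alpha$ and
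$$\sum_{k\in[I]}\frac{U_k-\operatorname{tr}\Sigma_a^k}{k\,\omega_a^k}\ge-L|I|^{7/8}\qquad\text{for every }I=I_l(a).\tag{5.4}$$
Let $\hat\alpha$ be the supremum of the accepted candidates, or zero if there are none.

**Step 3. Control of the noise.** For a dyadic interval $I$ put
$$Z_I^*=\sup\{|Z_I(\omega_a)|:a\ge\alpha,\ I\subset[0,n_a)\},$$
with $\sup\emptyset=0$. Since $\omega_a$ and $n_a$ are nondecreasing, Lemma 5.1 and monotone convergence give $\mathbb E(Z_I^*)^2\le C|I|^{3/2}$.

For each length, at most nine dyadic intervals satisfy $I\subset[n-4|I|,n+4|I|]$. Outside an event of probability $CL^{-2}\sum_{l\ge0}2^{-l/4}$, we therefore have
$$Z_I^*\le L|I|^{7/8}\qquad\text{for all dyadic }I\subset[n-4|I|,\ n+4|I|].\tag{5.5}$$
Choose $L$ so that (5.1) and (5.5) hold together with probability at least $1-\epsilon$. On this event $\alpha$ is accepted, by (5.3). Hence $\hat\alpha\ge\alpha$.

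**Step 4. Rejection of large candidates.** On the same event, let $a>\alpha$ be accepted. Put
$$v=\frac{a-\alpha}{\omega_a}\in(0,1),\qquad i_1=\min\big(n-1,\lfloor\log_2(1/v)\rfloor\big),\qquad t=n_a-i_1\ge1.$$
Take the largest $l$ with $2^{l+1}-1\le t$, and let $I=I_l(a)$. Then $t\le4|I|$. By (5.3),
$$I\subset[i_1,n_a)\subset[n-t,n+t],$$
so (5.5) applies to $I$. Combining it with (5.4) and Lemma 3.1 gives
$$2L|I|^{7/8}\ge q\sum_{k\in[I]}\frac{a^k-\alpha^k}{k\,\omega_a^k}\ge cq|I|\min(1,2^{i_1}v).$$
Since $2^{i_1}v\ge\frac12\min(1,2^nv)$, it follows that
$$q\,t^{1/8}\min(1,2^nv)\le CL.$$

If $2^nv\le1$, this gives $2^nv\le CL/q$. Otherwise it gives $q\le CL$ and $t\le(CL)^8$, while $2^nv\le2^{n-i_1}\le2^t$. In both cases $2^nv\le C_L/q$, where $C_L$ depends only on $L$ and $\nu$. Finally, by (5.2) and Lemma 3.1,
$$a-\alpha=v\omega_a\le15LC_L\frac{2^{-n}\omega}q\le C_{\epsilon,\nu}\frac dq.$$
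Taking the supremum over accepted $a$ completes the proof. ∎

### 5.2 Proof of Theorem 3.4

We select the cycle length by intersecting confidence intervals, as in Lepski's method. Let $i_0$ be the least integer with $2^{i_0}\ge\tau^{-1}\log M$. The assumption on $d$ gives $K=\alpha/d$ and $i_0\le n-1$.

For $i\ge i_0$ with $2^{i+1}-1\le\sqrt N$, let $\check\alpha_i$ be the largest positive root of
$$G_i(\zeta)=\sum_{k\in[i]}\frac1k\Big(\frac{U_k}{\zeta^k}-q\Big).$$
Let $J_i$ be the closed interval with center $\log\check\alpha_i$ and radius $\ell_i=C_1L2^{-i}/q$, where $C_1$ is a large constant. If there is no root, let $J_i$ be empty. Intersect $J_{i_0},J_{i_0+1},\dots$ successively, and define $\log\check\alpha$ as the midpoint of the last nonempty intersection. If there is none, put $\check\alpha=1$.

For $i_0\le i<n$, apply Lemma 5.1 with $a=\alpha$, $I=\{i\}$ and $\zeta_0=\alpha\exp(-2^{-i})$. Outside an event of probability $Cn/L^2\le C\log(2N)/L^2$, we have $|Z_{\{i\}}(\alpha e^x)|\le L$ for all these $i$ and all $x\ge-2^{-i}$. In this range the bulk contributes at most $e^2Me^{-\tau2^i}\le e^2$ to the mean of $G_i$. Thus
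$$\Big|G_i(\alpha e^x)-q\sum_{k\in[i]}\frac{e^{-kx}-1}k\Big|\le L+e^2.$$

The sum on the left has sign opposite to $x$ and absolute value at least $c\min(1,2^i|x|)$. Choose $C_1$ large, and then choose the constant in $L\le cq$ so that $\ell_i\le2^{-i}$. Then $G_i(\alpha e^x)$ is positive at $x=-\ell_i$ and negative for all $x\ge\ell_i$. Hence $\log\alpha\in J_i$ for every $i_0\le i<n$.

It follows that $\log\check\alpha\in J_{n-1}$, and so $|\log(\check\alpha/\alpha)|\le2\ell_{n-1}\le2$. Therefore $|\check\alpha-\alpha|\lesssim\alpha\ell_{n-1}\lesssim Ld/q$. ∎

## 6 Application to Johnstone's spiked model

### 6.1 Rates across the phase transition

Let all $\beta_i=1$ and $q\le(M\wedge N)/2$. Write
$$\phi_q=\frac{M-q}N,\qquad\alpha=1+h\sqrt{\phi_q},\qquad\Delta=\Big(\frac q{M\wedge N}\Big)^{1/3},$$
with $h\ge0$. The phase transition occurs at $h=1$.

**Theorem 6.1.** *In this model, the optimal rate of Theorems 2.3 and 3.3 satisfies, uniformly in $(M,N,q,h)$,*
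$$\frac{\omega-\alpha}q\asymp\begin{cases}\sqrt{\phi_q}\,(1-h)/q,&h\le1-\Delta,\\[3pt]\sqrt{\phi_q}\;q^{-2/3}(M\wedge N)^{-1/3},&|h-1|\le\Delta,\\[3pt]\alpha\big/\sqrt{Nq\,(1-h^{-2})},&h\ge1+\Delta.\end{cases}$$

**Remark 6.2.** Multiplicity improves the rate by the factors $q$, $q^{2/3}$ and $q^{1/2}$ in the three regimes. Far below the threshold the trace already attains the rate, in agreement with the detection boundary of [14]. As $h$ approaches $1$ from below, the optimal rate improves on that of the trace by the factor $1-h$. For $M\asymp N$ and $h=1$, Theorem 3.4 applies when $\sqrt{\log N}\ll q\ll N/\log^3N$. It gives the rate $q^{-2/3}N^{-1/3}\sqrt{\log N}$ without knowledge of the bulk.

**Remark 6.3.** In the notation of [11], with $\phi=M/N$, we have $1-h^{-2}=\sqrt\phi\,\psi_\phi'(\alpha)$. When this quantity is bounded below and $\alpha$ and $q$ are bounded, Theorem 6.1 gives the rate $N^{-1/2}$ of [11, Theorem 6.1].

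The factor $\sqrt\phi$ matters if $\phi\to0$ and the spike may depend on $N$. Take $q=1$, $M\sim N^{9/10}$ and $h=1+\sqrt\phi$. Then $\psi_\phi'(\alpha)\to2$, yet the optimal rate is $N^{-19/40}$. In that setting, a separation condition giving the rate $N^{-1/2}$ should be placed on $\sqrt\phi\,\psi_\phi'$.

### 6.2 Proof of Theorem 6.1

Put $x=d/\sqrt{\phi_q}$. Equation (1.2) becomes
$$\frac\varepsilon{x^2}=1-\frac1{(h+x)^2},\qquad\varepsilon=\frac{q\alpha^2}{M-q}=q\Big(\frac1{\sqrt{M-q}}+\frac h{\sqrt N}\Big)^2.$$
In particular $h+x>1$. If $h\ge2$, the right side of the first equation lies in $[3/4,1]$. Hence $x^2\asymp\varepsilon$, as claimed.

If $h\le2$, then $\varepsilon\lesssim\Delta^3\le1$. This forces $x\lesssim1$, and therefore
$$x^2(x+h-1)\asymp\varepsilon.$$
For $h\le1/2$ we have $1/2\le1-h<x\lesssim1$, which gives the assertion. For $1/2\le h\le2$ we have $\varepsilon\asymp\Delta^3$, and the last relation gives
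$$x\asymp1-h,\qquad x\asymp\Delta,\qquad x\asymp\sqrt{\varepsilon/(h-1)}$$
in the three respective regimes. Multiplying by $\sqrt{\phi_q}/q$ completes the proof. ∎
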